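# An inertial KM-type extragradient scheme for a variational inequality and a hierarchical fixed point problem without common fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** AlNemer, Ali and Kazmi proved that an inertial KM-type extragradient scheme converges weakly to a common solution of a monotone variational inequality and a hierarchical fixed point problem, provided that some common solution is also fixed by the upper-level mapping. We remove this proviso. Suppose that a common solution exists, that the inertia and relaxation are constant and admissible, that the upper-level weights satisfy $\sigma_k\to0$ and $\sigma_{k+1}-\sigma_k=o(\sigma_k^3)$, and that the extragradient step is proportional to $\sqrt{\sigma_k}$. If the iterates are bounded, as they are on a bounded domain, then all their weak cluster points are common solutions. In particular, they converge weakly when the solution is unique. No error bound, compactness or averaging is used.

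The condition on the weights is sharp. If $\sigma_k$ decreases to zero and $k\sigma_k$ is nondecreasing, the conclusion holds for all solvable problems on bounded domains if and only if $k\sigma_k^2\to\infty$. A second theorem, for a constant step, contains the result of AlNemer, Ali and Kazmi and extends it under an error bound with a matching summability condition.

**MSC:** 47H09; 47H10; 47J20; 47J25

**Keywords:** Hierarchical fixed point problem; Variational inequality; Inertial KM-type scheme; Extragradient method; Weak convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, with metric projection $\mathcal P_{\mathcal C}$. The mappings $U,V:\mathcal C\to\mathcal C$ are nonexpansive, and $\mathrm F(U)$ is the fixed point set of $U$. The hierarchical fixed point problem of Moudafi and Maingé [2] asks for $\bar u\in \mathrm F(U)$ such that

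$$\langle \bar u-V\bar u,\bar u-u\rangle\le0\quad\forall u\in \mathrm F(U).\tag{1.1}$$

We write $\Phi$ for its solution set.

In 2007, Moudafi [3] approached (1.1) through the Krasnoselski–Mann (KM)-type scheme

$$u_{k+1}=(1-\alpha_k)u_k+\alpha_k\bigl(\sigma_kVu_k+(1-\sigma_k)Uu_k\bigr).\tag{1.2}$$

He identified the limit as a solution under a hypothesis of the type $\|u_{k+1}-u_k\|=o(\sigma_k)$. This hypothesis concerns the unknown orbit, and it recurs in later work such as [4, 5]. Other authors changed the scheme by adding an auxiliary contraction [6, 7].

Our second problem is the variational inequality for a monotone, $L$-Lipschitz mapping $h:\mathcal H\to\mathcal H$: find $\bar u\in\mathcal C$ such that

$$\langle h(\bar u),v-\bar u\rangle\ge0\quad\forall v\in\mathcal C.\tag{1.3}$$

We write $\mathrm{Sol}$ for its solution set and put
$$\Omega=\mathrm{Sol}\cap\Phi .$$

In 2021, AlNemer, Ali and Kazmi [1] combined (1.2) with Korpelevich's extragradient step [8] and with the inertial schemes of [9, 10]. Their Theorem 3.1 gives weak convergence when $\sigma_k\in[c,d]\subset(0,1)$ and

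$$\Omega\cap\mathrm F(V)\ne\emptyset.\tag{1.4}$$

Assumption (1.4) removes the hierarchy from the problem, since it forces $\Phi=\mathrm F(U)\cap\mathrm F(V)$ (Lemma 2.1). It cannot simply be deleted. If $\mathcal C=[0,1]$, $h=0$, $U=0$, $V=1$ and $\sigma_k=\sigma$, then $\Omega=\{0\}$, whereas the iterates tend to $\sigma$. So we let the weights tend to zero, and we ask how fast they may do so.

Several results with vanishing weights are known for related methods. Cabot [11] treated hierarchical convex minimization in finite dimensions. In Hilbert space, weak convergence of the iterates has been obtained for convex objectives under Attouch–Czarnecki-type conditions, which tie the weights to the geometry of the lower level [12, 13]. For monotone upper-level operators, a class larger than ours, there are weak convergence theorems and gap estimates for averages of the iterates [12, 14–16]. We know of no result for the iterates of (1.2), or of its extension in [1], that covers general nonexpansive $U,V$ on a bounded subset of a Hilbert space under conditions on the parameters alone.

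In this paper we prove such a result and show that it is sharp. We assume $\Omega\neq\emptyset$, and we take inertia and relaxation in the range (2.2) below.

* **Theorem 3.1** takes eventually constant inertia and relaxation, weights with $\sigma_k\to0$ and $\sigma_{k+1}-\sigma_k=o(\sigma_k^3)$, and extragradient steps $\mu\sqrt{\sigma_k}$. It shows that all weak cluster points of a bounded orbit lie in $\Omega$.
* **Theorem 3.2** takes a constant step and nonsummable weights bounded away from $1$. It gives weak convergence of the whole sequence under (1.4), or under an error bound for $U$ with a matching summability condition. It contains [1, Theorem 3.1].
* **Theorem 4.1 and Corollary 4.3** show that Theorem 3.1 is sharp. For $\sigma_k=(k+1)^{-a}$ with $0<a\le1$, its conclusion holds for all solvable problems on bounded domains exactly when $a<1/2$.

The proof of Theorem 3.1 compares the orbit with a time shift of itself, a classical device for nonexpansive iterations (see [21]). The difficulty is that the extragradient map need not be nonexpansive [20]. We use shifts of length about $1/\sigma_k$ over intervals of length about $1/\sigma_k^2$, and we show that the accumulated expansion tends to zero.

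We borrow the inertial energy and its parameter range from Maulén, Fierro and Peypouquet [17], who build on [9, 18]. We read the extragradient step as an inexact proximal step, following Monteiro and Svaiter [19]. The last part of the proof of Theorem 3.2 is in the spirit of Bruck [22].

## 2 Preliminaries

We use the standard properties of projections and the lemmas of Minty and Opial; see [23]. Put $A=I-U$ and $B=I-V$. Nonexpansiveness of $V$ is equivalent to

$$\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle\quad\forall x,y\in\mathcal C.\tag{2.1}$$

Moreover, $B$ is demiclosed: if $x_n\rightharpoonup x$ and $Bx_n\to y$, then $Bx=y$. Both facts also hold for $A$. We write $[r]_+=\max\{r,0\}$.

**Lemma 2.1.** *Let $q\in\Phi$ and $b=Bq$.*

(a) *A point $z$ lies in $\Phi$ if and only if $z\in\mathrm F(U)$, $Bz=b$ and $\langle b,z-q\rangle\le0$.*

(b) *For every bounded $Z\subset\mathcal C$ and every $\delta>0$ there is $K$ such that $\langle b,q-w\rangle\le\delta+K\|Aw\|^2$ for all $w\in Z$.*

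*Proof.* (a) If $z\in\Phi$, then $\langle Bz,z-q\rangle\le0\le\langle b,z-q\rangle$. By (2.1), $Bz=b$, and so $\langle b,z-q\rangle\le0$. Conversely, the three conditions give
$$\langle Bz,z-u\rangle=\langle b,z-q\rangle+\langle b,q-u\rangle\le0\quad\forall u\in\mathrm F(U).$$

(b) Otherwise there are $w_n\in Z$ with $\langle b,q-w_n\rangle>\delta+n\|Aw_n\|^2$. Then $Aw_n\to0$. A weak cluster point $z$ of $\{w_n\}$ therefore lies in $\mathrm F(U)$ and satisfies $\langle b,q-z\rangle\ge\delta$. This contradicts $q\in\Phi$. □

The inertial and relaxation parameters will always satisfy

$$0\le\eta_k\le\eta_{k+1}\le\eta<1,\qquad 0<\underline\alpha\le\alpha_k\le\alpha,\qquad \alpha(1-\eta+2\eta^2)<(1-\eta)^2.\tag{2.2}$$

The last inequality says that $\frac{1-\alpha}{\alpha}(1-\eta)^2>\eta(1+\eta)$. In particular, $\alpha<1$. Fix $\nu\in(0,\frac{1-\alpha}\alpha)$ such that
$$\omega:=\nu(1-\eta)^2-\eta(1+\eta)>0 .$$
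For a sequence $x=\{x_k\}$ in a Hilbert space, put $\Delta x_k=x_k-x_{k-1}$, $\hat x_k=x_k+\eta_k\Delta x_k$ and
$$E_k(x)=\|x_k\|^2-\eta_k\|x_{k-1}\|^2+\nu(1-\eta_k)\|\Delta x_k\|^2 .$$

**Lemma 2.2** (compare [17]).

(a) *There are $c_0,K_0>0$, depending only on $\eta$ and $\nu$, such that*
$$c_0(\|x_k\|^2+\|\Delta x_k\|^2)\le E_k(x)\le K_0(\|x_k\|^2+\|\Delta x_k\|^2).$$

(b) *If $\|x_{k+1}\|^2\le\|\hat x_k\|^2-\nu\|x_{k+1}-\hat x_k\|^2+\zeta_k$, then*
$$E_{k+1}(x)\le E_k(x)-\omega\|\Delta x_k\|^2+\zeta_k .$$
*When $x_{k+1}=(1-\alpha_k)\hat x_k+\alpha_ky_k$, the hypothesis holds with $\zeta_k=\alpha_k(\|y_k\|^2-\|\hat x_k\|^2)$.*

*Proof.* (a) We have
$$E_k(x)=(1-\eta_k)\|x_k\|^2+2\eta_k\langle x_k,\Delta x_k\rangle+\bigl(\nu(1-\eta_k)-\eta_k\bigr)\|\Delta x_k\|^2 .$$
The matrix of this form has bounded entries, a positive first entry, and determinant $\nu(1-\eta_k)^2-\eta_k\ge\omega$.

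(b) Insert the relations
$$\|\hat x_k\|^2=(1+\eta_k)\|x_k\|^2-\eta_k\|x_{k-1}\|^2+\eta_k(1+\eta_k)\|\Delta x_k\|^2,\tag{2.3}$$
$$\|x_{k+1}-\hat x_k\|^2\ge(1-\eta_k)\|\Delta x_{k+1}\|^2-\eta_k(1-\eta_k)\|\Delta x_k\|^2$$
into the hypothesis. This gives
$$\|x_{k+1}\|^2-\eta_k\|x_k\|^2+\nu(1-\eta_k)\|\Delta x_{k+1}\|^2\le E_k(x)-\omega\|\Delta x_k\|^2+\zeta_k .$$
The left side is at least $E_{k+1}(x)$, because $\eta_{k+1}\ge\eta_k$. The last assertion follows from the identity
$$\|x_{k+1}\|^2=(1-\alpha_k)\|\hat x_k\|^2+\alpha_k\|y_k\|^2-\tfrac{1-\alpha_k}{\alpha_k}\|x_{k+1}-\hat x_k\|^2.\tag{2.4}$$
□

Given mappings $T_k$, we call the vectors $e_k=x_{k+1}-(1-\alpha_k)\hat x_k-\alpha_kT_k\hat x_k$, $k\ge1$, the *errors of $x$ relative to $\{T_k\}$*.

**Lemma 2.3.**

(a) *Let $x_{k+1}=(1-\alpha_k)\hat x_k+\alpha_ky_k$ and $\|y_k\|^2\le(1-\rho_k)\|\hat x_k\|^2+\rho_ka_k$, where $\rho_k\in[0,1]$ and $\{a_k\}\subset[0,\infty)$ is bounded. Then $x$ is bounded. If moreover $\rho_k=\rho>0$ and $a_k\to0$, then $x_k\to0$.*

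(b) *There is $K_1\ge1$, depending only on $\eta$ and $\nu$, with the following property. Let the $T_k$ be nonexpansive, and let $x,x'$ agree at $k=0,1$ and have errors $e_k,e'_k$ relative to $\{T_k\}$. Then*
$$\max\{\|x_k-x'_k\|,\|\hat x_k-\hat x'_k\|\}\le K_1\sum_{i<k}\|e_i-e'_i\| .$$

*Proof.* (a) By Lemma 2.2(a), $E_k(x)$ is at most a constant multiple of $\|\hat x_k\|^2+\|\Delta x_k\|^2$. Lemma 2.2(b) therefore gives
$$E_{k+1}(x)\le(1-c\rho_k)E_k(x)+\rho_ka_k$$
for some $c\in(0,1]$. Both claims follow.

(b) By Lemma 2.2(a), $\sqrt{E_k(x)}$ is a norm of the pair $(x_k,x_{k-1})$. Put $d=x-x'$. Lemma 2.2(b) and the triangle inequality give
$$\sqrt{E_{k+1}(d)}\le\sqrt{E_k(d)}+\sqrt{1+\nu}\,\|e_k-e'_k\|.$$
Sum these inequalities, and use $E_1(d)=0$ and Lemma 2.2(a). □

**Lemma 2.4** (compare [18]). *Let $\varphi_k,c_k\ge0$ satisfy $\varphi_{k+1}-\varphi_k\le\eta_k(\varphi_k-\varphi_{k-1})+c_k$. Then, for $l\ge k$,*
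$$\varphi_l\le\varphi_k+\frac1{1-\eta}\Bigl(|\varphi_k-\varphi_{k-1}|+\sum_{j=k}^{l-1}c_j\Bigr).$$
*In particular, $\{\varphi_k\}$ converges if $\sum c_k<\infty$ and $\varphi_k-\varphi_{k-1}\to0$.*

*Proof.* Sum the inequalities $[\varphi_{j+1}-\varphi_j]_+\le\eta[\varphi_j-\varphi_{j-1}]_++c_j$ over $k\le j<l$. □

## 3 Weak convergence theorems

We study the scheme of [1], allowing the extragradient step to depend on $k$.

**Scheme.** Given $u_0,u_1\in\mathcal H$, compute for $k\ge1$

$$\left.\begin{aligned}
t_k&=u_k+\eta_k(u_k-u_{k-1}),\\
v_k&=\mathcal P_{\mathcal C}(t_k-\mu_kh(t_k)),\\
w_k&=\mathcal P_{\mathcal C}(t_k-\mu_kh(v_k)),\\
y_k&=\sigma_kVw_k+(1-\sigma_k)Uw_k,\\
u_{k+1}&=(1-\alpha_k)t_k+\alpha_ky_k,
\end{aligned}\right\}\tag{3.1}$$

where (2.2) holds, $0\le\sigma_k\le\bar\sigma<1$ and $0<\mu_k\le\mu<1/L$.

**Theorem 3.1.** *Let $U,V:\mathcal C\to\mathcal C$ be nonexpansive, let $h$ be monotone and $L$-Lipschitz, and assume $\Omega\ne\emptyset$. In scheme (3.1), let $\alpha_k$ and $\eta_k$ be constant for large $k$, and let*

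$$\sigma_k>0,\qquad\sigma_k\to0,\qquad\frac{\sigma_{k+1}-\sigma_k}{\sigma_k^3}\to0,\qquad\mu_k=\mu\sqrt{\sigma_k}.\tag{3.2}$$

*Assume that $\{u_k\}$ is bounded, which is automatic if $V(\mathcal C)$ is bounded. Then:*

(a) *$\max\{\|u_{n+N}-u_n\|:0\le N\le\lceil1/\sigma_n\rceil\}\to0$ as $n\to\infty$;*

(b) *$\|w_k-u_k\|\to0$, and $w_k-Vw_k\to q-Vq$ in norm for every $q\in\Omega$;*

(c) *every weak cluster point of $\{u_k\}$ lies in $\Omega$. In particular, if $\Omega=\{q\}$, then $u_k\rightharpoonup q$.*

**Theorem 3.2.** *Let $U,V,h$ be as in Theorem 3.1, with $\Omega\neq\emptyset$. In scheme (3.1), let $\mu_k=\mu$ and $\sum\sigma_k=\infty$. Assume one of the following:*

(i) *$\Omega\cap\mathrm F(V)\ne\emptyset$;*

(ii) *there are $\kappa>0$ and $s\in(0,1]$ such that $\sum\sigma_k^{2/(2-s)}<\infty$ and*
$$\operatorname{dist}(w,\mathrm F(U))\le\kappa(\|w-Uw\|+\|w-Uw\|^s)\quad\forall w\in\mathcal C .$$

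*Then $\sum\|u_{k+1}-u_k\|^2<\infty$, and $\{u_k\}$ converges weakly to a point of $\Omega$.*

We first derive the estimates that the two proofs share. Put
$$g_k=t_k-w_k,\qquad r_k=\|t_k-v_k\|,\qquad\varepsilon_k=\langle g_k-\mu_kh(v_k),w_k-v_k\rangle .$$
Since $\mathcal P_{\mathcal C}$ is nonexpansive,

$$\|w_k-v_k\|\le\mu_kLr_k,\qquad\|g_k\|\le2r_k.\tag{3.3}$$

The projection inequality for $w_k$ reads $\langle g_k-\mu_kh(v_k),w_k-z\rangle\ge0$ for $z\in\mathcal C$. Hence $\varepsilon_k\ge0$ and

$$\langle g_k-\mu_kh(v_k),v_k-z\rangle\ge-\varepsilon_k\quad\forall z\in\mathcal C.\tag{3.4}$$

The projection inequality for $v_k$ gives $\langle t_k-v_k-\mu_kh(t_k),w_k-v_k\rangle\le0$. Consequently,

$$\varepsilon_k\le\mu_kLr_k\|w_k-v_k\|-\|w_k-v_k\|^2\le\mu_k^2L^2r_k^2.\tag{3.5}$$

For $z\in\mathrm{Sol}$, (3.4) and the monotonicity of $h$ show that
$$p_k(z):=\langle g_k,v_k-z\rangle+\varepsilon_k\ge0 .$$
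We also have the identity
$$\|t_k-z\|^2-\|w_k-z\|^2=2\langle g_k,v_k-z\rangle+r_k^2-\|w_k-v_k\|^2 .$$
Together with the first inequality in (3.5), it yields

$$\|w_k-z\|^2\le\|t_k-z\|^2-2p_k(z)-(1-\mu^2L^2)r_k^2\quad\forall z\in\mathrm{Sol}.\tag{3.6}$$

Now fix $q\in\Omega$ and put $b=Bq$. By Lemma 2.1, $b$ does not depend on the choice of $q$. Write $p_k=p_k(q)$ and
$$R_k=p_k+r_k^2+\|Aw_k\|^2+\sigma_k\|Bw_k-b\|^2+\sigma_k[\langle b,w_k-q\rangle]_+ .$$

**Lemma 3.3.** *There are constants $\gamma,\theta>0$ such that, with*
$$\xi_k=\Bigl[\,2\sigma_k[\langle b,q-w_k\rangle]_++\theta^{-1}\sigma_k^2\|b\|^2-\gamma\|Aw_k\|^2\Bigr]_+,$$
*we have*

$$\|u_{k+1}-q\|^2\le\|t_k-q\|^2-\nu\|u_{k+1}-t_k\|^2-\gamma R_k+\xi_k.\tag{3.7}$$

*Consequently, with $E_k=E_k(u-q)$ and $m<n$,*

$$\sum_{k=m}^{n-1}\bigl(\omega\|\Delta u_k\|^2+\gamma R_k\bigr)\le E_m-E_n+\sum_{k=m}^{n-1}\xi_k.\tag{3.8}$$

*Proof.* Put
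$$a_k=w_k-y_k=(1-\sigma_k)Aw_k+\sigma_kBw_k,\qquad D_k=(1-\sigma_k)\|Aw_k\|^2+\sigma_k\|Bw_k-b\|^2 .$$
By (2.1) for $A$ and $B$,
$$\|y_k-q\|^2\le\|w_k-q\|^2-D_k-2\sigma_k\langle b,w_k-q\rangle+\|a_k\|^2 .$$
By convexity, $\|a_k-\sigma_kb\|^2\le D_k$. Also $a_k=(t_k-y_k)-g_k$. For $\theta\in(0,1)$ we thus have the two bounds
$$\|a_k\|^2\le(1+\theta)D_k+(1+\theta^{-1})\sigma_k^2\|b\|^2,\qquad\|a_k\|^2\le2\|t_k-y_k\|^2+8r_k^2 .$$
Combine them with weights $1-\theta$ and $\theta$, and use (3.6):
$$\begin{aligned}\|y_k-q\|^2\le{}&\|t_k-q\|^2-2p_k-(1-\mu^2L^2-8\theta)r_k^2-\theta^2D_k\\&-2\sigma_k\langle b,w_k-q\rangle+\theta^{-1}\sigma_k^2\|b\|^2+2\theta\|t_k-y_k\|^2 .\end{aligned}$$
Choose $\theta$ so small that $8\theta<1-\mu^2L^2$ and $(1-\alpha-2\theta)/\alpha\ge\nu$, and set
$$2\gamma=\underline\alpha\min\{1-\mu^2L^2-8\theta,\ \theta^2(1-\bar\sigma)\}.$$
Since $u_{k+1}-t_k=\alpha_k(y_k-t_k)$, identity (2.4) gives
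$$\|u_{k+1}-q\|^2\le\|t_k-q\|^2-\nu\|u_{k+1}-t_k\|^2-2\gamma R_k+2\sigma_k[\langle b,q-w_k\rangle]_++\theta^{-1}\sigma_k^2\|b\|^2 .$$
This implies (3.7), because $R_k\ge\|Aw_k\|^2$. Lemma 2.2(b) then gives (3.8). □

**Lemma 3.4.** *Suppose that $w_{j_n}\rightharpoonup z$ and $r_{j_n}/\mu_{j_n}\to0$. Then $z\in\mathrm{Sol}$. If in addition $\sigma_{j_n}>0$ and $R_{j_n}/\sigma_{j_n}\to0$, then $z\in\Omega$.*

*Proof.* By (3.3), $v_{j_n}\rightharpoonup z$. For $x\in\mathcal C$, monotonicity and (3.4) give
$$\langle h(x),x-v_j\rangle\ge\langle h(v_j),x-v_j\rangle\ge\mu_j^{-1}\bigl(\langle g_j,x-v_j\rangle-\varepsilon_j\bigr).$$
Along $j=j_n$ the right side tends to $0$, by (3.3) and (3.5). Hence $\langle h(x),x-z\rangle\ge0$ for all $x\in\mathcal C$, and Minty's lemma gives $z\in\mathrm{Sol}$.

Under the additional assumption, $Aw_{j_n}\to0$, $Bw_{j_n}\to b$ and $\langle b,z-q\rangle\le0$. Demiclosedness and Lemma 2.1(a) give $z\in\Phi$. □

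*Proof of Theorem 3.1.* By (3.6) and convexity,
$$\|y_k-q\|^2\le(1-\sigma_k)\|t_k-q\|^2+\sigma_k\|Vw_k-q\|^2 .$$
So $\{u_k\}$ is bounded whenever $V(\mathcal C)$ is, by Lemma 2.3(a). Once $\{u_k\}$ is bounded, (3.6) shows that $\{t_k\}$, $\{v_k\}$, $\{w_k\}$, $\{Uw_k\}$ and $\{Vw_k\}$ are bounded too. Lemma 2.1(b) and $\sigma_k\to0$ then give

$$\xi_k=o(\sigma_k).\tag{3.9}$$

*Step 1. A long interval on which the parameters hardly change.* Fix an integer $\Lambda\ge1$. For large $n$ put
$$\sigma=\sigma_n,\qquad M=\lceil1/\sigma\rceil,\qquad n_0=n-\Lambda^4M^2,\qquad I_n=\{n_0,\dots,n+M\}.$$
In Steps 1–3, the symbols $o$ and $O$ refer to $n\to\infty$ with $\Lambda$ fixed, and they are uniform in all other indices.

By (3.2), $\sigma_{k+1}^{-2}-\sigma_k^{-2}\to0$. Hence $\sigma_n^{-2}=o(n)$, so $n_0\to\infty$, and
$$|\sigma_k^{-2}-\sigma_l^{-2}|\le o(1)\,|k-l|\qquad(k,l\in I_n).$$
It follows that $\sigma_k/\sigma\to1$ uniformly on $I_n$, and that

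$$|\sigma_k-\sigma_l|=o(\sigma^2),\qquad\Bigl|\frac{\mu_k}{\mu_l}-1\Bigr|=o(\sigma)\qquad(k,l\in I_n,\ |k-l|\le M).\tag{3.10}$$

The sequence $\{E_k\}$ is bounded, and $I_n$ has $O(\sigma^{-2})$ elements. Thus (3.8) and (3.9) give

$$\sum_{k\in I_n}R_k=o(1/\sigma).\tag{3.11}$$

*Step 2. Two iterations at most $M$ apart expand distances very little.* Let $k,l\in I_n$ with $|k-l|\le M$. Write $\tilde t=t_k-t_l$, and define $\tilde v,\tilde w,\tilde g$ in the same way. Put $\rho=\mu_k/\mu_l-1$.

Take (3.4) at index $k$ with $z=v_l$, and add $1+\rho$ times (3.4) at index $l$ with $z=v_k$. By the monotonicity of $h$,
$$\langle\tilde g,\tilde v\rangle\ge\rho\langle g_l,\tilde v\rangle-\varepsilon_k-(1+\rho)\varepsilon_l .$$
Moreover,
$$\langle g_l,\tilde v\rangle=(p_k-\varepsilon_k)-(p_l-\varepsilon_l)-\langle\tilde g,v_k-q\rangle .$$
We have $\rho=o(\sigma)$ and $0\le p_j\le R_j$. Also $\varepsilon_j\le O(\sigma)R_j$ on $I_n$, by (3.5) and $\mu_j^2=\mu^2\sigma_j$. Therefore
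$$\langle\tilde g,\tilde v\rangle\ge-\rho\langle\tilde g,v_k-q\rangle-O(\sigma)(R_k+R_l).$$
Since $\tilde t=\tilde w+\tilde g$, we obtain
$$\begin{aligned}\|\tilde t\|^2-\|\tilde w\|^2&=\|\tilde g\|^2+2\langle\tilde g,\tilde w-\tilde v\rangle+2\langle\tilde g,\tilde v\rangle\\&\ge\|\tilde g\|^2+2\langle\tilde g,\tilde w-\tilde v-\rho(v_k-q)\rangle-O(\sigma)(R_k+R_l)\\&\ge-\|\tilde w-\tilde v-\rho(v_k-q)\|^2-O(\sigma)(R_k+R_l).\end{aligned}$$
By (3.3), $\|\tilde w-\tilde v\|^2\le O(\sigma)(R_k+R_l)$. Also $\rho^2\|v_k-q\|^2=o(\sigma^2)$. Finally, (3.10) gives
$$\|y_k-y_l\|\le\|\tilde w\|+|\sigma_k-\sigma_l|\,\|Vw_l-Uw_l\|=\|\tilde w\|+o(\sigma^2).$$
Since $\tilde w$ is bounded, these estimates combine to

$$\|y_k-y_l\|^2\le\|t_k-t_l\|^2+O(\sigma)(R_k+R_l)+o(\sigma^2).\tag{3.12}$$

*Step 3. Proof of (a).* Fix $0\le N\le M$ and put $d_k=u_k-u_{k+N}$. For large $n$, the parameters $\alpha_k$ and $\eta_k$ are constant on $I_n$. So for $n_0\le k<n$,
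$$\hat d_k=t_k-t_{k+N},\qquad d_{k+1}=(1-\alpha_k)\hat d_k+\alpha_k(y_k-y_{k+N}).$$
By Lemma 2.2(b), (3.11) and (3.12), there are $\zeta_k\ge0$ such that

$$E_{k+1}(d)\le E_k(d)-\omega\|\Delta d_k\|^2+\zeta_k\quad(n_0\le k<n),\qquad\sum_{k=n_0}^{n-1}\zeta_k=o(1).\tag{3.13}$$

Let $\Theta$ be the diameter of $\{u_k\}$. Then $E_k(d)\le5K_0\Theta^2$. Hence, for large $n$,
$$\sum_{k=n_0}^{n-1}\|\Delta d_k\|^2\le G^2,\qquad\text{where }G^2:=\frac{5K_0\Theta^2+1}{\omega}.$$
The constant $G$ does not depend on $\Lambda$.

Split $\{n_0,\dots,n-1\}$ into $\Lambda^3M$ consecutive blocks of length $\Lambda M$. On some block $J$ the sum of $\|\Delta d_k\|^2$ is at most $G^2/(\Lambda^3M)$. The Cauchy–Schwarz inequality gives $\sum_{k\in J}\|\Delta d_k\|\le G/\Lambda$.

Let $j$ be the first index of $J$. The indices $j+iN$ with $0\le i<\Lambda$ lie in $J$, so each $d_{j+iN}$ is within $G/\Lambda$ of $d_j$. On the other hand,
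$$\Bigl\|\sum_{i=0}^{\Lambda-1}d_{j+iN}\Bigr\|=\|u_j-u_{j+\Lambda N}\|\le\Theta .$$
Thus $\|d_j\|\le(\Theta+G)/\Lambda$, and also $\|\Delta d_j\|\le G/\Lambda$. By (3.13),
$$c_0\|u_n-u_{n+N}\|^2\le E_n(d)\le E_j(d)+o(1)\le\frac{2K_0(\Theta+G)^2}{\Lambda^2}+o(1),$$
uniformly in $N\le M$. Letting $n\to\infty$ and then $\Lambda\to\infty$ proves (a).

*Step 4. Proof of (b) and (c).* By (a), $\Delta u_n\to0$ and $E_{n+1}-E_{n+M}\to0$. Therefore (3.8) and (3.9) give
$$\sum_{k=n+1}^{n+M-1}R_k\to0 .$$
In particular $r_n\to0$, and so $\|w_n-u_n\|\le2r_n+\|\Delta u_n\|\to0$.

Choose $j_n$ to minimize $R_k$ over $n<k<n+M$. Then $R_{j_n}/\sigma_{j_n}\to0$. This has two consequences: $Bw_{j_n}\to b$, and $r_{j_n}/\mu_{j_n}\to0$ because $\mu_k^2=\mu^2\sigma_k$. By (a), we also have $\|w_{j_n}-w_n\|\to0$. As $B$ is Lipschitz, $Bw_n\to b$, which proves (b).

If $u_n\rightharpoonup z$ along a subsequence, then $w_{j_n}\rightharpoonup z$ along the same subsequence. Lemma 3.4 gives $z\in\Omega$, which proves (c). □

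*Proof of Theorem 3.2.* We first show that $\sum\xi_k<\infty$ for every $q\in\Omega$. In case (i) we have $b=0$, so $\xi_k=0$. In case (ii), the fact that $q\in\Phi$ gives
$$\langle b,q-w_k\rangle\le\|b\|\operatorname{dist}(w_k,\mathrm F(U)).$$
The error bound and Young's inequality then yield $\xi_k=O(\sigma_k^2+\sigma_k^{2/(2-s)})$, which is summable.

By (3.8) and Lemma 2.2(a), $\{u_k\}$ is bounded and
$$\sum\bigl(\|\Delta u_k\|^2+R_k\bigr)<\infty.$$
In particular, $\|w_k-u_k\|\to0$. By (3.7) and (2.3), Lemma 2.4 applies to $\|u_k-q\|^2$ with $c_k=2\|\Delta u_k\|^2+\xi_k$. So $\lim\|u_k-q\|$ exists for every $q\in\Omega$.

Let $u_{k_n}\rightharpoonup z$. Since $Aw_k\to0$ and $r_k\to0$, demiclosedness and Lemma 3.4 give $z\in\mathrm F(U)\cap\mathrm{Sol}$. By (3.6), it follows that
$$\|u_{k+1}-z\|\le\|t_k-z\|+\sigma_k\|Bz\|.$$
So Lemma 2.4 applies to $\psi_k=\|u_k-z\|^2$ with $c_k=2\|\Delta u_k\|^2+K\sigma_k$, for some constant $K$.

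Choose $\tau_n>0$ with $\tau_n\to0$ and $\sum_{k\ge k_n}R_k\le\tau_n^2$. Let $l_n$ be the first $l\ge k_n$ with $R_l<\tau_n\sigma_l$. Such an index exists because $\sum\sigma_k=\infty$. By its minimality, $\sum_{k_n\le k<l_n}\sigma_k\le\tau_n$. Lemma 2.4 now gives
$$\limsup_n(\psi_{l_n}-\psi_{k_n})\le0 .$$

Pass to a subsequence along which $u_{l_n}\rightharpoonup z'$. By Lemma 3.4, $z'\in\Omega$. Since $\lim\|u_k-z'\|$ exists, expanding $\psi_k$ about $z'$ shows that $\psi_{l_n}-\psi_{k_n}\to2\|z'-z\|^2$. Hence $z=z'\in\Omega$. Opial's lemma completes the proof. □

**Remark 3.5.** We record some special cases.

(i) Theorem 3.2(i) contains [1, Theorem 3.1]. The only point to check is that the parameters in [1] satisfy (2.2). There the upper bound for $\alpha_k$ is
$$\alpha=\frac{\delta-\eta T}{\delta(1+T)}>0,\qquad\text{where }\delta>0\text{ and }T>\eta(1+\eta+\delta).$$
For $\eta=0$ this gives $\alpha<1$, as required. For $\eta>0$, put $x=(1-\eta)(\delta+\eta)$. Then $x>\eta$ and
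$$\frac{1-\alpha}\alpha(1-\eta)^2=\frac{T(\delta+\eta)(1-\eta)^2}{\delta-\eta T}>\frac{\eta\,x(x+1-\eta)}{(1+\eta)(x-\eta)}>\eta(1+\eta).$$
The last inequality holds because $x^2-\eta(3+\eta)x+\eta(1+\eta)^2$ has discriminant $\eta(\eta(1+\eta)^2-4)<0$.

(ii) Take $h=0$, $\eta_k=0$, $\alpha_k=\alpha\in(0,1)$ and $u_1\in\mathcal C$. Then (3.1) is Moudafi's scheme (1.2). For bounded $\mathcal C$ and weights as in (3.2), Theorem 3.1 places all weak cluster points in $\Phi$, with no hypothesis on the orbit.

(iii) By Lemma 2.1(a), $\Omega$ has at most one point whenever $I-V$ is injective on $\mathrm F(U)$. This holds, for example, if $\|Vx-Vy\|<\|x-y\|$ for all distinct $x,y\in\mathrm F(U)$.

## 4 An example showing sharpness

In this section, $\alpha_k=\alpha$ and $\eta_k=\eta$ are arbitrary constants satisfying (2.2), and

$$1>\sigma_1\ge\sigma_2\ge\dots>0,\qquad\sigma_k\to0,\qquad\{k\sigma_k\}\text{ is nondecreasing}.\tag{4.1}$$

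**Theorem 4.1.** *Assume (4.1) and $\liminf k\sigma_k^2<\infty$. Then there are a closed ball $\mathcal C$ in a separable Hilbert space and nonexpansive mappings $U,V:\mathcal C\to\mathcal C$ with the following property. For $h=0$ we have $\Omega=\{0\}$, but the sequence (3.1) with $u_0=u_1=0$ has a nonzero weak cluster point.*

The idea is as follows. A very small constant term in $V$ builds up a wave of norm about one, and $U$ transports it. The wave takes about $1/\sigma_m$ iterations to pass a given point, and it keeps its shape for about $1/\sigma_m^2$ iterations. If $m\sigma_m^2$ is bounded, it survives until time $m$, when $V$ uses it to displace one fixed coordinate. The next lemma constructs a single wave.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, there are $K_2,c_2>0$ with the following property. For every $\varepsilon>0$ there exist a linear operator $S$ on $X=L^2(\mathbb R)$ with $\|S\|<1$, a vector $b\in X$ with $\|b\|\le\varepsilon$, a closed half-space $D\ni0$, and integers $n>m\ge1/\varepsilon$, such that the sequence defined by $z_0=z_1=0$ and*
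$$z_{k+1}=(1-\alpha)\hat z_k+\alpha T_k\hat z_k,\qquad T_kx=S\bigl((1-\sigma_k)x+\sigma_k\mathcal P_Dx\bigr)+\sigma_kb,$$
*satisfies*
$$\sup_k\|z_k\|\le K_2,\qquad z_k\to0,\qquad\sum_{m<k\le n}\sigma_k\le K_2,\qquad\sum_{m<k\le n}\sigma_k\operatorname{dist}(\hat z_k,D)\ge c_2 .$$

*Proof.* *Step 1. The scales.* Fix $\ell>\liminf k\sigma_k^2$. Let $\Lambda\ge1$ be a constant to be chosen in Step 3, and let $m$ be a large integer with $m\sigma_m^2\le\ell$. Put
$$N=\lceil\Lambda/\sigma_m\rceil,\qquad n=m+5N,\qquad s_k=\sigma_1+\dots+\sigma_k .$$
Both $N$ and $s_N$ tend to infinity with $m$. By (4.1), we have $\sigma_n\ge m\sigma_m/n$ and $N/m\le2\Lambda/\sigma_1$. Hence

$$\frac n{N^2}\le\frac\ell{\Lambda^2}+\frac5N,\qquad\sum_{m<k\le n}\sigma_k\le10\Lambda,\qquad N\sigma_n\ge\frac{\sigma_1}{11}.\tag{4.2}$$

Monotonicity of the weights also gives $N\sigma_N\le s_N$ and $s_n\le ns_N/N$. Below, the constants implied by $O(\cdot)$ do not depend on $\Lambda$, $m$, $k$ or $\varepsilon$.

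*Step 2. An approximate orbit.* Fix $\phi\in C_c^\infty(\mathbb R)$ with $\phi=0$ on $[1,\infty)$, $\phi''\ge0$ on $[0,1]$ and $\phi''=1$ on $[-4,0]$. Put $c=\alpha/(1-\eta)$. Let $Q$ and $S_0$ be the translations to the right by $1/N$ and $1/(cN)$, respectively. Define
$$f=\frac{N^2}{s_N}(I-Q)\phi,\qquad b_0=(I-S_0)f .$$
For large $N$, the function $cs_Nb_0$ is an average of right translates of $\phi''$ by amounts in $[0,1]$. Therefore

$$f=b_0=0\text{ on }[2,\infty),\qquad b_0\ge0\text{ on }[-3,\infty),\qquad b_0=\frac1{cs_N}\text{ on }[-3,0].\tag{4.3}$$

Also $\|f\|=O(N/s_N)$, and the derivatives of $b_0$ satisfy $\|b_0^{(j)}\|=O(1/s_N)$ for $j=0,1,2$. Put
$$x_k=c\sum_{i=1}^{k-1}\sigma_iQ^{k-i}b_0,\qquad\text{so that }x_0=x_1=0 .$$

We claim that $\|x_k^{(j)}\|=O(1)$ for $j=0,1,2$. The terms with $i\le N$ contribute $O(1)$. For the remaining terms, write $b_0=(I-Q)\bar f$ with $\bar f=N^2s_N^{-1}(I-S_0)\phi$. Sums of $Q^{k-i}b_0^{(j)}$ over consecutive indices $i$ telescope, so their norms are at most $2\|\bar f^{(j)}\|=O(N/s_N)$. By Abel's inequality, the terms with $i>N$ contribute $O(\sigma_NN/s_N)=O(1)$. This proves the claim.

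Set $\sigma_0=0$. Then $x_{k+1}=Q(x_k+c\sigma_kb_0)$ for all $k\ge0$. In particular,
$$\|\Delta x_k\|=O(1/N+1/s_N).$$
Put $G=(1-\alpha)I+\alpha S_0$. Since $\alpha=c-\eta c$, the errors of $x$ relative to the affine mappings $y\mapsto S_0y+\sigma_kb_0$ are
$$\begin{aligned}e_k={}&\bigl[Q-G((1+\eta)I-\eta Q^{-1})\bigr]x_k\\&+c\sigma_k(Q-I)b_0-\eta c\sigma_{k-1}(G-I)b_0+\eta c(\sigma_k-\sigma_{k-1})b_0 .\end{aligned}$$
The operator in square brackets is a linear combination, with fixed coefficients, of five translations of size $O(1/N)$. Its coefficients sum to zero, and its first moment is $\frac1N-\frac{\alpha}{cN}-\frac\eta N=0$. By Taylor's formula, the first term of $e_k$ has norm $O(N^{-2})\|x_k''\|$. Consequently,
$$\sum_{k=1}^n\|e_k\|=O\Bigl(\frac n{N^2}+\frac{s_n}{Ns_N}+\frac1{s_N}\Bigr)=O\Bigl(\frac n{N^2}+\frac1{s_N}\Bigr).$$

*Step 3. The choice of $S$, $b$ and $D$.* By (4.2), we can fix $\Lambda$, independently of $\varepsilon$, so that for all sufficiently large $m$ with $m\sigma_m^2\le\ell$,

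$$K_1\sum_{k=1}^n\|e_k\|<\frac18,\qquad\sup_k\|\Delta x_k\|\le\frac18.\tag{4.4}$$

Take such an $m$ with $m\ge1/\varepsilon$ and $\|b_0\|<\varepsilon$. Put
$$S=(1-\lambda)S_0,\qquad b=(I-S)f .$$
By continuity, we can choose $\lambda\in(0,1)$ so small that $\|b\|\le\varepsilon$, $\|b-b_0\|\le1/s_N$, and (4.4) still holds for the errors of $x$ relative to $y\mapsto Sy+\sigma_kb$.

Let $\chi$ be the indicator function of $[m/N+2,m/N+3]$, which is a unit vector, and put
$$D=\{y\in X:\langle y,\chi\rangle\le1/2\}.$$

*Step 4. The lower bound.* By (4.3), $\langle\hat x_k,\chi\rangle=0$ for $k\le m$. Now let $m+4N<k\le n$, and let $r$ lie in the support of $\chi$. Then
$$r-(k-i)/N\in[-3+i/N,\,-1+i/N].$$
By (4.3), every term of $x_k(r)$ is nonnegative, and the terms with $i\le N$ add up to $1$. Together with (4.4), this gives $\langle\hat x_k,\chi\rangle\ge7/8$ for these $k$.

Put $\delta_k=\operatorname{dist}(\hat z_k,D)=[\langle\hat z_k,\chi\rangle-1/2]_+$. Relative to $y\mapsto Sy+\sigma_kb$, the sequence $z$ has errors of norm at most $\sigma_k\delta_k$. Lemma 2.3(b) yields
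$$\|\hat z_k-\hat x_k\|\le\frac18+K_1\sum_{i<k}\sigma_i\delta_i\qquad(k\le n).$$
By induction, $\delta_k=0$ for $k\le m$.

Let $W=\sum_{m<k\le n}\sigma_k\delta_k$. If $K_1W\le1/8$, then $\delta_k\ge1/8$ for $m+4N<k\le n$, and so $W\ge N\sigma_n/8$. In either case, (4.2) gives
$$W\ge c_2:=\min\Bigl\{\frac1{8K_1},\frac{\sigma_1}{88}\Bigr\}.$$

*Step 5. Boundedness and decay.* Since $\langle f,\chi\rangle=0$, the point $\sigma_kf$ lies in $D$, and it is therefore fixed by the nonexpansive mapping $T_k$. Define $x'_k=0$ for $k\le N$ and $x'_k=\sigma_kf$ for $k>N$. The errors of $x'$ relative to $\{T_k\}$ satisfy
$$\|e'_k\|\le\begin{cases}\sigma_k\|b\|+\|\Delta x'_{k+1}\|,&k\le N,\\ \|\Delta x'_k\|+\|\Delta x'_{k+1}\|,&k>N.\end{cases}$$
Their sum is at most $s_N\|b\|+4\sigma_N\|f\|=O(1)$. By Lemma 2.3(b), $\sup_k\|z_k\|=O(1)$. Together with (4.2), this provides $K_2$.

Finally, $\|T_ky\|\le(1-\lambda)\|y\|+\sigma_k\|b\|$, and hence
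$$\|T_ky\|^2\le(1-\lambda)\|y\|^2+\lambda(\sigma_k\|b\|/\lambda)^2 .$$
Lemma 2.3(a) gives $z_k\to0$. □

*Proof of Theorem 4.1.* We combine infinitely many waves by a gliding hump argument. Put $k_1=1$. Given $k_j$, apply Lemma 4.2 with $\varepsilon=2^{-j}/(K_1k_j)$. This gives $S_j,b_j,D_j,m_j,n_j$ and a sequence $z^j$. Comparing $z^j$ with the zero sequence in Lemma 2.3(b), we get $\|z_k^j\|\le2^{-j}$ for $k\le k_j$. Choose $k_{j+1}>k_j$ so that the same bound holds for $k\ge k_{j+1}$.

Let $Z$ be the Hilbert direct sum of countably many copies of $X$. Put
$$S=\bigoplus_jS_j,\qquad b=(b_j)_j,\qquad D=Z\cap\prod_jD_j,\qquad z_k=(z_k^j)_j .$$
For each $k$, at most one $j$ satisfies $k_j<k<k_{j+1}$. Hence $\|z_k\|\le K_2+1$. The projection $\mathcal P_D$ acts coordinatewise.

On $\mathcal H=\mathbb R\oplus Z$ define
$$U(a,z)=(a,Sz),\qquad V_0(a,z)=\bigl(\operatorname{dist}(z,D),\,S\mathcal P_Dz+b\bigr).$$
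The mapping $U$ is linear and nonexpansive, and its fixed point set is $\mathbb R\times\{0\}$. The mapping $V_0$ is nonexpansive, because $\operatorname{dist}(z,D)=\|z-\mathcal P_Dz\|$ and
$$\|(I-\mathcal P_D)z-(I-\mathcal P_D)z'\|^2+\|\mathcal P_Dz-\mathcal P_Dz'\|^2\le\|z-z'\|^2 .$$

Run (3.1) on the whole space with $h=0$, the mappings $U,V_0$, and $u_0=u_1=0$. The orbit is $u_k=(a_k,z_k)$, where
$$a_{k+1}=(1-\alpha)\hat a_k+\alpha\bigl((1-\sigma_k)\hat a_k+\sigma_k\delta_k\bigr),\qquad\delta_k=\operatorname{dist}(\hat z_k,D).$$
Since $\{\delta_k\}$ is bounded, so is $\{a_k\}$, by Lemma 2.3(a). Summing the recursion over $m_j<k\le n_j$ gives
$$(a_{n_j+1}-\eta a_{n_j})-(a_{m_j+1}-\eta a_{m_j})+\alpha\sum_{m_j<k\le n_j}\sigma_k\hat a_k=\alpha\sum_{m_j<k\le n_j}\sigma_k\delta_k\ge\alpha c_2 .$$
We have $m_j\to\infty$ and $\sum_{m_j<k\le n_j}\sigma_k\le K_2$. If $a_k\to0$, the left side would tend to $0$, which is impossible. So the bounded sequence $\{u_k\}$ has a weak cluster point whose first coordinate is not zero.

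It remains to make the domain bounded. Let $\mathcal C$ be a closed ball centred at $0$ that contains all the points $t_k$ and $V_0t_k$, including $V_0t_1=(0,b)$. Restrict $U$ to $\mathcal C$ and put $V=\mathcal P_{\mathcal C}V_0$. This does not change the orbit, and $\mathrm{Sol}=\mathcal C$. Since $V(a,0)=(0,b)$, a point $(a,0)\in\mathcal C$ solves (1.1) if and only if $a(a-a')\le0$ for all $(a',0)\in\mathcal C$. This means that $a=0$. Hence $\Omega=\{0\}$. □

**Corollary 4.3.** *Let the constants $\alpha,\eta$ satisfy (2.2), let $\{\sigma_k\}$ satisfy (4.1), and let $\mu_k=\mu\sqrt{\sigma_k}$ with $0<\mu<1/L$. Consider scheme (3.1) for all Hilbert spaces, all bounded $\mathcal C$, all nonexpansive $U,V$, all monotone $L$-Lipschitz $h$, and all initial points. The following are equivalent:*

(a) *$k\sigma_k^2\to\infty$;*

(b) *whenever $\Omega\ne\emptyset$, every weak cluster point of $\{u_k\}$ lies in $\Omega$;*

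(c) *whenever $\Omega$ is a single point, $\{u_k\}$ converges weakly to that point.*

*For $\sigma_k=(k+1)^{-a}$ with $0<a\le1$, these statements hold if and only if $a<1/2$.*

*Proof.* By (4.1), $0\le\sigma_k-\sigma_{k+1}\le\sigma_k/(k+1)$. Under (a) this is $o(\sigma_k^3)$, so Theorem 3.1 gives (b). Since the orbit is bounded, (b) implies (c). Theorem 4.1 shows that (c) implies (a). □

**Concluding remark.** With suitable parameters, the inertial KM-type extragradient scheme solves hierarchical problems in which $U$ and $V$ have no common fixed point. For weights satisfying (4.1) and bounded domains, the dividing line is $\sigma_k\asymp k^{-1/2}$. In particular, $o(\sigma_k^3)$ in (3.2) cannot be replaced by $O(\sigma_k^3)$.

Theorem 3.1 does not assert convergence of the whole sequence when $\Omega$ has more than one point. We also leave open whether it remains true with a constant extragradient step when $h\ne0$.
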